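\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ord}{{\sf ord}}
\newcommand{\wt}{{\sf wt}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\E}{{\sf E}}

\begin{document}

\begin{center}
{\Large {\bf Searching Near-minimal Phase-type Representations Is NP-hard Even within a Fixed Total Variation Error}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
Numerical methods for phase-type distributions reproduce their target only up to a tolerance. We prove that the minimal representation problem remains intractable in this form. There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish a continuous-time phase-type distribution of order at most $n$ from one whose total variation distance from every phase-type distribution of order at most $\varepsilon^{-c}n$ exceeds $\varepsilon$. Hence, unless ${\rm P}={\rm NP}$, no constant factor of additional phases makes the problem solvable in polynomial time at every fixed tolerance. The main tool is a lower bound on the number of phases of any Markov chain whose absorption time is concentrated near the integers. Moreover, the same hardness holds for discrete-time phase-type distributions, and for maximum likelihood fitting with an error of $\varepsilon^2$ in the average log-likelihood.

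\section{Introduction}

A phase-type (PH) distribution describes how long a Markov chain with finitely many transient states, called phases, runs before it is absorbed. When the service times, lifetimes or claim sizes in a stochastic model are taken to be PH, the model becomes Markovian, see Neuts \cite{neuts}. The price is a state space that grows with the number of phases, so one wants as few phases as possible.

Each chain that produces a given PH distribution is a {\it representation} of it, and the least number of phases in a representation is its {\it order}. Its Laplace-Stieltjes transform (LST) is rational. The degree of the reduced denominator, called the {\it algebraic degree}, is a lower bound on the order. Finding a representation with the least number of phases is {\it the minimal PH representation problem}.

O'Cinneide \cite{oc91} bounds the order from below by the position of the poles, using the theorem of Dmitriev and Dynkin \cite{dd}. Commault and Chemla \cite{cc} show that the order equals the algebraic degree when the poles are real and the numerator has degree at most one. For general distributions one turns to numerical search. Examples are the EM algorithm of Asmussen et al.\ \cite{ano}, the similarity transformations of Telek and Horv\'ath \cite{th}, and the moment fitting method of Sherzer et al.\ \cite{srt}. Liu, Yao and Zhang \cite{lyz} characterize equality of order and algebraic degree by the vanishing of a non-convex minimum, and they approach this minimum by alternating minimization. Their algorithm can stop at a nonzero value even when a representation exists. They also leave open the case in which the order exceeds the algebraic degree, where one has to identify eigenvalues that do not appear as poles.

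The problem is closely related to minimal positive realization in control theory, see Benvenuti \cite{ben} and Commault and Mocanu \cite{cm}. Z. Liu \cite{zliu} has recently proved that deciding whether a discrete-time system has a positive realization of a given order is complete for the existential theory of the reals, even when this order is the McMillan degree. That theorem concerns exact realization, and its proof uses impulse response samples that are exactly zero. Exact minimization is also known to be hard for probabilistic automata \cite{kw}, and the size of a minimal unary nondeterministic automaton is hard to approximate \cite{gs}. Abe and Warmuth \cite{aw} prove hardness of approximate training of probabilistic automata, but over a growing alphabet.

These results do not settle the problem that the numerical methods actually face. Such a method may return a distribution that is only close to the target, and a user will accept somewhat more phases than the minimum. In this paper we show that the problem is hard even with both concessions. For an absolute constant $c>0$ and every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish a distribution of order at most $n$ from one that is more than $\varepsilon$ away, in total variation, from all distributions of order at most $\varepsilon^{-c}n$ (Theorem \ref{thm:main}). No restriction is placed on the rates or the structure of the competing chains. At tolerance $1/n$ the factor can be raised to $2^{(\log n)^{1-\theta}}$ for any fixed $\theta\in(0,1)$, unless NP has quasi-polynomial time algorithms (Theorem \ref{thm:quasi}). The fixed-tolerance result carries over to discrete time (Theorem \ref{thm:disc}) and to maximum likelihood fitting (Theorem \ref{thm:mle}). If an error $2^{-n}$ is allowed in the positive case, it also holds for inputs of algebraic degree exactly $n$, which is the question of \cite{lyz} at a numerical tolerance (Theorem \ref{thm:variants}). All these are worst-case, asymptotic statements.

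The main difficulty is to control all continuous-time chains with a given number of phases. Their rates are unbounded, and an approximating chain need not share any pole with the target. We show that a chain which keeps accurate time over a long horizon $T$ behaves like a mixture of periodic components, and that a component of period $d$ occupies about $dT$ phases, up to a factor logarithmic in the accuracy. The proof combines the quadratic variation of a martingale, the device of Aldous and Shepp \cite{as}, with a winding argument in the spirit of \cite{dd}. (Baumann and Linnhoff-Popien \cite{blp} have recently extended the bound of \cite{dd} to several eigenvalues. We need a bound that does not refer to eigenvalues.) We then encode a label cover instance in the choice of the periods. Several ingredients of this encoding are borrowed. Coding variables by residues modulo primes goes back to Stockmeyer and Meyer \cite{sm}, and unions of cycles are the normal form of unary automata \cite{chrobak}. Our test functions are pseudo-distributions in the sense of Sherali and Adams, dual to sums of nonnegative functions of few variables \cite{sa,clrs}. The decoding of short lists of labels is standard, see Lund and Yannakakis \cite{ly}.

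The paper is arranged as follows. Section \ref{sec:problem} formulates the problem, and Section \ref{sec:hard} proves its hardness in continuous time. Section \ref{sec:disc} treats discrete time, Section \ref{sec:num} gives consequences for numerical methods, and Section \ref{sec:conc} concludes. The proofs of the lemmas are in the Appendix.

Throughout, $\imath$ is the imaginary unit, ${\cal Z}$ is the set of integers, and $[R]=\{1,\ldots,R\}$. Vectors are row vectors, and ${\bf 1}$ is the vector of ones. The total variation distance is $\dtv(F,G)=\sup_B|F(B)-G(B)|$. If $h$ is a function on the integers or the reals with an integer period, then $h^{(d)}(s)$ denotes the mean of $h(s+jd)$ over $j\in{\cal Z}$. Constants implied by $O(\cdot)$ are absolute.

\section{Approximate Minimal PH Representation Problem: Continuous-time Case}\label{sec:problem}

A representation $(\alpha,A)$ consists of a probability vector $\alpha$ and a nonsingular matrix $A$ with nonnegative off-diagonal entries and $A{\bf 1}^\top\le{\bf 0}$. Its distribution function and LST are
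\[
F(t)=1-\alpha e^{At}{\bf 1}^\top,\qquad {\cal L}(s)=-\alpha A(sI-A)^{-1}{\bf 1}^\top .
\]
As in \cite{lyz}, there is no mass at zero. We write $\ord(F)$ for the order of $F$. For a tolerance $\varepsilon>0$ and a factor $\Gamma\ge1$, the problem ${\bf Gap}(\varepsilon,\Gamma)$ is the following.
\begin{itemize}
\item[] {\it Given a PH distribution $F$ and a positive integer $n$, decide which of the two statements below holds, under the promise that one of them does:}
\begin{itemize}
\item[({\bf Y})] $\ord(F)\le n$;
\item[({\bf N})] {\it $\dtv(F,G)>\varepsilon$ for every PH distribution $G$ with $\ord(G)\le\Gamma n$.}
\end{itemize}
\end{itemize}
The integer $n$ is written in unary. The distribution $F$ is given both by a representation with rational entries and by the coefficients of its LST. Hardness therefore holds for either form of input.

We pass from discrete to continuous time as follows. For a positive integer-valued random variable $Y$ and an integer $k\ge2$, let ${\cal E}_k(Y)$ be the distribution of a sum of $kY$ independent exponential variables of rate $k$. If $Y$ has generating function ${\cal G}$, then ${\cal E}_k(Y)$ has LST ${\cal G}((1+s/k)^{-k})$. If $Y$ has a discrete-time PH representation with $N$ phases, replacing each phase by $k$ phases in series gives
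\begin{align}\label{eq:erl}
\ord({\cal E}_k(Y))\le kN .
\end{align}
Since the same random mapping is applied to every $Y$, we also have
\begin{align}\label{eq:contract}
\dtv({\cal E}_k(Y),{\cal E}_k(Y'))\le\dtv(Y,Y').
\end{align}

\section{Hardness of the Approximate Problem}\label{sec:hard}

We first obtain the lower bound on the number of phases. We then construct the hard distributions, and finally apply the lower bound to them.

\subsection{Some Properties of Absorption Times Concentrated near the Integers}\label{sec:periods}

Fix integers $\lambda\ge1$, $P\ge2$ and $H\ge\max\{100,2^\lambda\}$, and put
\begin{align}\label{eq:T}
\delta=2^{-\lambda},\qquad T=H^{23},\qquad w(s)=(1-e^{-s/T})^{2\lambda}.
\end{align}
Fix also a set ${\cal N}$ of at most $H$ rational numbers, called {\it frequencies}. We assume that ${\cal N}$ contains $1$ and $1/P$, and that each frequency has absolute value and denominator at most $H$. Let
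\[
\Omega=\{2\pi\imath\nu-l/T:\ \nu\in{\cal N},\ l=0,1,\ldots,2\lambda\},
\]
so that $|\Omega|\le H^2$.

Consider any continuous-time chain $X(\cdot)$ with absorption time $\tau$. For a phase $i$ and $z\in\Omega$, let
\[
u_z(i)=\E\big[e^{z\tau}\mid X(0)=i\big],\qquad u=u_{2\pi\imath}.
\]
We say that a frequency $\nu$ {\it resonates at $i$ at level $\eta$} if $|u_z(i)|\ge\eta$ for some $z\in\Omega$ with imaginary part $2\pi\nu$.

Let $\xi$ be a right-continuous map from $[0,H]$ to the set of phases with finitely many jumps. We call $\xi$ a {\it quiet path} if
\begin{itemize}
\item[({\bf Q1})] $|u(\xi(0))|\ge1/2$ and $|u_{2\pi\imath/P}(\xi(0))|\ge1/2$;
\item[({\bf Q2})] $|e^{zs}u_z(\xi(s))-u_z(\xi(0))|\le H^{-6}$ for all $z\in\Omega$ and $0\le s\le H$;
\item[({\bf Q3})] $\sum_{0<s\le H}|u(\xi(s))-u(\xi(s-))|^2\le16\lambda H/T$.
\end{itemize}
The first lemma shows that a quiet path uses many phases. The second shows that a long trajectory almost always contains a quiet path.

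\begin{lemma}\label{lem:count}
Let $\xi$ be a quiet path and $i$ a phase on it. Let $d$ be the least common denominator of the frequencies that resonate at $i$ at level $H^{-4}/2$. Then $\xi$ visits at least $T\min\{d,H\}/(36\lambda)$ distinct phases.
\end{lemma}

\begin{lemma}\label{lem:quiet}
Suppose that
\begin{align}\label{eq:conc}
\Pr\big(\cos(2\pi\tau)\ge3/4\ \mbox{ and }\ \cos(2\pi\tau/P)\ge3/4\big)\ge1-5\delta .
\end{align}
Then, with probability at least $1-37\delta$, either $\tau\le T$ or one of the paths $s\mapsto X(jH+s)$, $j=0,1,\ldots,T/H-1$, is quiet.
\end{lemma}

Together they yield a small set of periods that accounts for the distribution of $\tau$ at large times.

\begin{proposition}\label{prop:periods}
Suppose that the chain has $n'$ phases and satisfies \eqref{eq:conc}, and let $36\lambda n'/T\le N<H$. Then there is a set ${\cal D}$ of multiples of $P$, each the least common denominator of a subset of ${\cal N}$, with the following properties.
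\begin{itemize}
\item[{\rm(i)}] Every $d\in{\cal D}$ is at most $N$.
\item[{\rm(ii)}] If $d_1,\ldots,d_r\in{\cal D}$ and the least common multiple of any two of them exceeds $N$, then $d_1+\cdots+d_r\le N$.
\item[{\rm(iii)}] If $\Phi(s)=\sum_{\nu\in{\cal N}}c_\nu e^{2\pi\imath\nu s}$ is real and $\Phi^{(d)}\ge0$ for all $d\in{\cal D}$, then
\[
\E[w(\tau)\Phi(\tau)]\ge-40\,\delta\sup|\Phi| .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Call a phase {\it good} if some quiet path starts at it. For a good phase $i$, let $d(i)$ be the least common denominator of the frequencies that resonate at $i$ at level $H^{-4}$. By ({\bf Q1}), $P$ divides $d(i)$. Let ${\cal D}$ be the set of all $d(i)$. Lemma \ref{lem:count} gives $\min\{d(i),H\}\le N<H$, which proves (i).

For (ii), choose good phases $i_1,\ldots,i_r$ with $d(i_j)=d_j$, and a quiet path from each. By Lemma \ref{lem:count}, the $j$th path visits at least $Td_j/(36\lambda)$ phases. If a phase $i$ lies on this path, then ({\bf Q2}) gives $|u_z(i)|\ge|u_z(i_j)|-H^{-6}$ for all $z\in\Omega$. So every frequency that resonates at $i_j$ at level $H^{-4}$ resonates at $i$ at level $H^{-4}/2$. If $i$ lay on the $j$th and the $j'$th paths, Lemma \ref{lem:count} would therefore give $\min\{{\rm lcm}(d_j,d_{j'}),H\}\le N$, a contradiction. Thus the paths visit disjoint sets of phases, and (ii) follows.

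For (iii), assume $\sup|\Phi|=1$, so that $|c_\nu|\le1$. Let $\sigma$ be the first time among $0,H,\ldots,T-H$ at which the chain is in a good phase, with $\sigma=\infty$ if there is none. We have $w\le1$ everywhere, and $w\le(1-1/e)^{2\lambda}\le\delta$ on $[0,T]$. Lemma \ref{lem:quiet} then gives
\[
\E\big[w(\tau)\Phi(\tau);\ \sigma=\infty\big]\ge-38\delta .
\]
Now condition on $\sigma<\infty$ and $X(\sigma)=i$. Expanding $w$ and using the Markov property, the conditional expectation of $w(\tau)\Phi(\tau)$ given $\sigma$ and $i$ is
\[
\sum_{\nu\in{\cal N}}\sum_{l=0}^{2\lambda}c_\nu(-1)^l\binom{2\lambda}{l}e^{z\sigma}u_z(i),\qquad z=2\pi\imath\nu-l/T .
\]
The terms with $d(i)\nu\in{\cal Z}$ add up to the conditional expectation of $w(\tau)\Phi^{(d(i))}(\tau)$, which is nonnegative. In every other term $|u_z(i)|<H^{-4}$. These terms contribute at most $H\cdot2^{2\lambda}H^{-4}\le\delta$ in absolute value. This proves (iii).
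\end{proof}

\subsection{Construction of the Distributions}\label{sec:construct}

A {\it label cover instance} is a bipartite multigraph with vertex set $V$ and edges $e=1,\ldots,M$, together with a map $\pi_e:[R]\to[R]$ for each edge. Denote the left and right ends of $e$ by $e^-$ and $e^+$. A labeling $V\to[R]$ satisfies $e$ if $\pi_e$ sends the label of $e^-$ to the label of $e^+$. The {\it value} of the instance is the largest fraction of edges that one labeling satisfies. We use the following consequence of the PCP theorem \cite{almss,arsa} and the parallel repetition theorem of Raz \cite{raz}, see Feige \cite{feige}.
\begin{itemize}
\item[({\bf LC})] There is an absolute constant $a\in(0,1]$ with the following property. For every $r\ge1$, a 3SAT formula of size $m_0$ can be transformed in time $m_0^{O(r)}$ into a label cover instance with $R=7^r$ in which the vertices on each side have a common degree. The value is $1$ if the formula is satisfiable, and at most $R^{-a}$ otherwise.
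\end{itemize}
We may assume that all vertices have the same positive degree. To arrange this, replace each vertex by as many copies as there are vertices on the other side, and replace each edge by the edges between all copies of its ends. The value does not increase, as one sees by choosing one copy of each vertex at random, and it clearly does not decrease.

Fix such an instance, with $R$ larger than a suitable absolute constant. Put
\[
\lambda=\lceil6\log_2R\rceil,\qquad p=(MR)^7,\qquad H=p^9 ,
\]
and define $\delta$, $T$ and $w$ by \eqref{eq:T}. Note that $1/p\le R^{-6}/2<\delta\le R^{-6}$. Let $P$ be a prime in $[10M,20M]$.

We introduce a variable $y_0$, and two variables $y_v$ and $x_v$ for each {\it pair} $v\in V\times[R]$. There are fewer than $5MR$ variables. Give $y_0$ and the $y_v$ weight $1$, and the $x_v$ weight $2$. Attach distinct primes to the variables, from $[p,2p]$ for weight $1$ and from $[p^2,2p^2]$ for weight $2$. There are enough primes by Chebyshev's estimates. For a set $S$ of variables, let $\wt(S)$ be its total weight, and let $d_S$ be $P$ times the product of its primes. Then
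\begin{align}\label{eq:dS}
Pp^{\wt(S)}\le d_S\le P(2p)^{\wt(S)} .
\end{align}

For an integer $t$, let $\psi(t)$ be the assignment that gives the variable with prime $q$ the value of the Legendre symbol $(t|q)\in\{-1,0,1\}$. Suppose $t$ is uniform over a common period. By the Chinese remainder theorem, the residue of $t$ modulo $P$ and the coordinates of $\psi(t)$ are independent. The coordinate with prime $q$ has mean $0$ and second moment $1-1/q$.

For pairs $v$ and $v'$, define
\[
b_v=\frac{1-y_0x_v}2+\frac{1-x_vy_v}2,\qquad c_v=\frac{1-y_0y_v}2,\qquad
a_{v,v'}=\frac{1+y_0y_v+y_0y_{v'}+y_vy_{v'}}4 .
\]
When all variables are $\pm1$, $c_v$ is the indicator of $y_v\ne y_0$, and $a_{v,v'}$ is the indicator of $y_0=y_v=y_{v'}$. On such assignments
\begin{align}\label{eq:cert}
b_v-c_v\ge0,\qquad a_{v,v'}+c_v+c_{v'}-1\ge0 .
\end{align}
A multilinear polynomial that is nonnegative on all $\pm1$ assignments is nonnegative on all assignments in $[-1,1]$. Hence \eqref{eq:cert} also holds at every $\psi(t)$, and $a_{v,v'}$ and both summands of $b_v$ are nonnegative there.

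For an edge $e$, put $V_e=\{e^-,e^+\}\times[R]$ and
\[
g_e=\sum_{v\in V_e}b_v+\sum_{l\in[R]}a_{(e^-,l),(e^+,\pi_e(l))}-1 .
\]
Its constant term is $\mu=9R/4-1$, and each of its monomials has weight at most $3$. For any label $l$, with $v=(e^-,l)$ and $v'=(e^+,\pi_e(l))$, we can write
\begin{align}\label{eq:decomp}
g_e=(b_v-c_v)+(b_{v'}-c_{v'})+(a_{v,v'}+c_v+c_{v'}-1)+\mbox{(the other $a$'s and $b$'s)} .
\end{align}
Split each of the other $b$'s into its two summands. Then every term in \eqref{eq:decomp} is nonnegative. The first two terms depend on the sets $\{y_0,y_v,x_v\}$ and $\{y_0,y_{v'},x_{v'}\}$, which have weight $4$. Every other term depends on a set of weight at most $3$.

Define a function on the integers by
\[
g(t)=\begin{cases}g_e(\psi(t)),&\mbox{if $t\equiv e \pmod P$ with $1\le e\le M$},\\ 0,&\mbox{otherwise},\end{cases}
\]
so that $0\le g\le5R$. With $\rho=1-1/T$, let $Y$ be the random variable for which $\Pr(Y=t)$ is proportional to $\rho^tg(t)$ for $t\ge1$. Finally, put
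\[
k=3200\lambda^2T,\qquad N_0=16|V|Pp^4,\qquad F={\cal E}_k(Y),\qquad n=kN_0 .
\]

We measure the quality of an approximation $G$ by
\[
\Delta(G)=\sum_{t=1}^{L}\big|G(I_t)-\Pr(Y=t)\big|,\quad\mbox{where } I_t=[t-\tfrac1{10},t+\tfrac1{10}] \mbox{ and } L=2\lambda T .
\]
Clearly $|\Delta(G)-\Delta(F)|\le2\dtv(F,G)$.

\begin{lemma}\label{lem:tail}
We have $\Pr(Y>t)\le55e^{-t/T}$ for all integers $t\ge0$. Moreover, $\Pr(Y>L)\le\delta/2$ and $\Delta(F)\le2\delta$.
\end{lemma}

\begin{proposition}\label{prop:yes}
The variable $Y$ and the distribution $F$ are PH. Rational representations of both, the LST of $F$, and $n$ can be computed in time polynomial in $MR$. If the instance has value $1$, then $Y$ has a representation with at most $N_0$ phases, and $\ord(F)\le n$.
\end{proposition}

\begin{proof}
Let $h\ge0$ have period $d$ and not vanish identically. The distribution proportional to $\rho^th(t)$, $t\ge1$, has a discrete-time representation on the phases $1,\ldots,d$. The chain starts at $i$ with probability proportional to $\rho^ih(i)$ and moves from $i\ge2$ to $i-1$. From phase $1$ it is absorbed with probability $1-\rho^d$, and otherwise it moves to $d$.

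Choose one label $l$ for each edge, apply \eqref{eq:decomp}, and collect the terms that depend on the same set $S$ of variables. This writes $g$ as a sum of nonnegative functions with periods $d_S$. So $Y$ is a mixture of the distributions above, and it has a representation with $\sum d_S$ phases, the sum being over the sets that occur. There are at most $(5MR)^3\le p$ sets of weight at most $3$. By \eqref{eq:dS}, they contribute at most $8Pp^4$ phases. Each set $\{y_0,y_v,x_v\}$ contributes at most $8Pp^4$ phases as well.

Taking $l=1$ for every edge gives a representation of polynomial size. Its entries have polynomial bit length, because $T$ and the $d_S$ are polynomially bounded. The representation and the LST of $F$ are obtained from it as in Section \ref{sec:problem}.

If a labeling satisfies all edges, take $l$ to be the label of $e^-$. Then only one set of weight $4$ occurs for each vertex, and there are at most $8(|V|+1)Pp^4\le N_0$ phases. Now use \eqref{eq:erl}.
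\end{proof}

\subsection{The Reduction}

To treat instances of small value, we need a test function that is nonnegative on average over the available periods but has negative correlation with $g$. Suppose that some pairs have been {\it marked}. Call an edge $e$ {\it supported} if $(e^-,l)$ and $(e^+,\pi_e(l))$ are both marked for some label $l$. Call a set $S$ of variables {\it admissible} if $\wt(S)\le3$, or if $\wt(S)=4$ and $v$ is marked for every $x_v\in S$. Put $B=(5R)^4$.

\begin{lemma}\label{lem:test}
Suppose that at least $M/2$ edges are not supported. Then there is a real function $\phi$ on the integers, which is a sum of functions with periods $d_S$, $\wt(S)\le4$, such that
\begin{itemize}
\item[{\rm(i)}] $|\phi|\le B$;
\item[{\rm(ii)}] $\phi^{(d_S)}\ge0$ for every admissible set $S$;
\item[{\rm(iii)}] $\E[w(Y)\phi(Y)]\le-1/(40R\lambda)$.
\end{itemize}
\end{lemma}

Let $C_1=36\cdot3200\cdot16$.

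\begin{proposition}\label{prop:no}
Let $1\le K\le R$, and suppose that the instance has value less than $1/(1024K^2)$. Then every PH distribution $G$ with $\ord(G)\le Kn/(C_1\lambda^3)$ satisfies $\Delta(G)>4\delta$, and hence $\dtv(F,G)>\delta$.
\end{proposition}

\begin{proof}
Suppose that $\Delta(G)\le4\delta$. Let $\tau$ be the absorption time of a representation of $G$ with $n'=\ord(G)$ phases.

{\bf Step-a: the periods of $G$.}
By Lemma \ref{lem:tail}, with probability at least $1-5\delta$ the time $\tau$ lies in an interval $I_t$ with $t\le L$ and $g(t)>0$. Such a $t$ is congruent to one of $1,\ldots,M$ modulo $P$, and $P\ge10M$. So both cosines in \eqref{eq:conc} are at least $\cos(0.22\pi)>3/4$ on $I_t$, and \eqref{eq:conc} holds.

Let ${\cal N}$ consist of all $\nu$ such that $|\nu|\le1/\delta$ and $d_S\nu\in{\cal Z}$ for some $S$ with $\wt(S)\le4$. There are at most $(5MR)^4\le p$ such sets $S$, and $d_S\le16p^5$ for each. Thus $|{\cal N}|\le48p^7\le H$, and ${\cal N}$ meets the assumptions of Section \ref{sec:periods}. Put $N=K|V|Pp^4$. By the choice of $C_1$,
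\[
36\lambda n'/T\le N<Pp^5\le H .
\]
Let ${\cal D}$ be the set given by Proposition \ref{prop:periods}.

Each element of ${\cal D}$ is a multiple of $P$ and a least common multiple of divisors of the squarefree numbers $d_S$. So it equals $d_S$ for some set $S$ of variables. By part (i) of that proposition and \eqref{eq:dS}, $\wt(S)\le4$. The union of two distinct sets of weight $4$ has weight at least $5$, so the least common multiple of their periods exceeds $N$. By part (ii), at most $K|V|$ sets $S$ of weight $4$ have $d_S\in{\cal D}$.

Mark the pair $v$ if $x_v$ belongs to one of these sets. Then at most $2K|V|$ pairs are marked, and every $S$ with $d_S\in{\cal D}$ is admissible.

{\bf Step-b: at most half of the edges are supported.}
At most $|V|/8$ vertices have more than $16K$ marked labels. As the graph is regular, they meet at most $M/4$ edges. If more than $M/2$ edges were supported, then at least $M/4$ supported edges would have at most $16K$ marked labels at each end. Give each vertex a uniformly random marked label, or any label if it has none. Each of these edges is then satisfied with probability at least $1/(256K^2)$. The value would be at least $1/(1024K^2)$, contrary to the assumption. So Lemma \ref{lem:test} provides a function $\phi$.

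{\bf Step-c: testing $G$.}
Extend $\phi$ to the real line by giving each point the value at the nearest integer. Let $\Phi$ be the convolution of this step function with the Fej\'er kernel
\[
\frac{\delta\sin^2(\pi s/\delta)}{\pi^2s^2}.
\]
This kernel is a probability density whose Fourier transform vanishes at frequencies $|\nu|\ge1/\delta$. Hence $\Phi$ is a real trigonometric polynomial with frequencies in ${\cal N}$, and $|\Phi|\le B$. Averaging over shifts by multiples of $d$ commutes with both operations, so $\Phi^{(d)}\ge0$ for all $d\in{\cal D}$. Proposition \ref{prop:periods}(iii) gives
\begin{align}\label{eq:lower}
\E[w(\tau)\Phi(\tau)]\ge-40B\delta .
\end{align}

The kernel has mass at most $\delta$ outside $(-0.4,0.4)$, so $|\Phi(s)-\phi(t)|\le2B\delta$ for $s\in I_t$. Also $|w(s)-w(t)|\le2\lambda/T\le\delta$ for $s\in I_t$. The distribution $G$ has mass at most $5\delta$ outside $I_1\cup\cdots\cup I_L$. Therefore
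\begin{align*}
\E[w(\tau)\Phi(\tau)]&\le\sum_{t=1}^LG(I_t)w(t)\phi(t)+8B\delta\\
&\le\E[w(Y)\phi(Y)]+13B\delta\le-\frac1{40R\lambda}+13B\delta .
\end{align*}
Together with \eqref{eq:lower}, this gives $1/(40R\lambda)\le53B\delta=O(R^{-2})$, which is false for large $R$.

Hence $\Delta(G)>4\delta$. The last assertion follows from $\Delta(F)\le2\delta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $\varepsilon_0>0$ such that the following hold for every fixed $\varepsilon\in(0,\varepsilon_0)$.
\begin{itemize}
\item[{\rm(i)}] The problem ${\bf Gap}(\varepsilon,\varepsilon^{-c})$ is {\rm NP}-hard.
\item[{\rm(ii)}] Suppose that a polynomial-time algorithm, given $F$ and $n$ with $\ord(F)\le n$, returns a rational representation with at most $\varepsilon^{-c}n$ phases whose distribution is within $\varepsilon$ of $F$ in total variation. Then ${\rm P}={\rm NP}$. If the algorithm is randomized and succeeds with probability at least $2/3$, then ${\rm RP}={\rm NP}$.
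\end{itemize}
\end{theorem}

\begin{proof}
Let $R$ be the largest power of $7$ with $R^{-6}\ge4\varepsilon$, so that $\delta>2\varepsilon$. Apply ({\bf LC}) and the construction of Section \ref{sec:construct}. Since $R$ is fixed, this takes polynomial time. If the formula is satisfiable, then $\ord(F)\le n$ by Proposition \ref{prop:yes}.

If it is not, the value is at most $R^{-a}<1/(1024K^2)$ with $K=R^{a/2}/33$. For large $R$,
\begin{align}\label{eq:factor}
K/(C_1\lambda^3)\ge R^{a/3} .
\end{align}
Since $R>(4\varepsilon)^{-1/6}/7$, we have $R^{a/3}\ge\varepsilon^{-c}$ with $c=a/20$ when $\varepsilon$ is small. By Proposition \ref{prop:no},
\begin{align}\label{eq:no}
\Delta(G)>4\delta\quad\mbox{and}\quad\dtv(F,G)>2\varepsilon\qquad\mbox{whenever }\ord(G)\le\varepsilon^{-c}n .
\end{align}
This proves (i).

For (ii), run the algorithm for its allotted time. Reject the formula unless the output is a representation with at most $\varepsilon^{-c}n$ phases, and let $G$ be its distribution. If the formula is satisfiable and the algorithm succeeds, then $\Delta(G)\le2\delta+2\varepsilon\le3\delta$. If the formula is not satisfiable, then $\Delta(G)>4\delta$. The number $\Delta(G)$ is determined by $2L$ values of the distribution function of $G$. These can be computed to any inverse polynomial accuracy in polynomial time, by scaling and squaring the matrix exponential. So the two cases can be told apart, and an unsatisfiable formula is never accepted.
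\end{proof}

The construction is polynomial in $R$ as well as in $M$, so the factor may also grow with $n$.

\begin{theorem}\label{thm:quasi}
Fix $\theta\in(0,1)$. If ${\bf Gap}\big(1/n,\,2^{(\log n)^{1-\theta}}\big)$ can be solved in polynomial time, then every problem in {\rm NP} can be solved in quasi-polynomial time.
\end{theorem}

\begin{proof}
Choose $b$ with $(b+1)(1-\theta)<b$, and apply ({\bf LC}) with $r=\lceil(\log m_0)^b\rceil$. The reduction takes time $m_0^{O(r)}$, and $\log n=O((\log m_0)^{b+1})$. Hence $R^{a/3}\ge2^{(\log n)^{1-\theta}}$ for large $m_0$. Also $\delta\ge1/p\ge1/n$. The result follows from Propositions \ref{prop:yes} and \ref{prop:no} and \eqref{eq:factor}.
\end{proof}

\section{Approximate Minimal Discrete-time PH Representation}\label{sec:disc}

The discrete-time version of ${\bf Gap}(\varepsilon,\Gamma)$ is obtained by letting $F$ and $G$ be discrete-time PH distributions on the positive integers. The exact problems in the two time settings are linked in \cite{lyz} by the substitution $z=1/(s+1)$, under a bound on the rates. Here we use ${\cal E}_k$ instead, and the discrete-time result follows from the continuous-time one.

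\begin{theorem}\label{thm:disc}
For the constants $c$ and $\varepsilon_0$ of Theorem {\rm\ref{thm:main}} and every fixed $\varepsilon\in(0,\varepsilon_0)$, the discrete-time problem ${\bf Gap}(\varepsilon,\varepsilon^{-c})$ is {\rm NP}-hard.
\end{theorem}

\begin{proof}
Use the reduction of Theorem \ref{thm:main} with output $(Y,N_0)$. If the formula is satisfiable, then $Y$ has order at most $N_0$ by Proposition \ref{prop:yes}. Suppose that it is not, and let $Y'$ have order at most $\varepsilon^{-c}N_0$. By \eqref{eq:erl}, ${\cal E}_k(Y')$ has order at most $\varepsilon^{-c}n$. Then \eqref{eq:contract} and \eqref{eq:no} give $\dtv(Y,Y')>2\varepsilon$.
\end{proof}

\section{Consequences for Numerical Methods}\label{sec:num}

In this section $c$ and $\varepsilon_0$ are as in Theorem \ref{thm:main}, and $\varepsilon\in(0,\varepsilon_0)$ is fixed. We first show that the hardness survives natural restrictions on the input, as well as weaker measures of error. Consider the following relaxation of ({\bf Y}):
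\begin{itemize}
\item[({\bf Y}$'$)] $\dtv(F,G)\le2^{-n}$ for some PH distribution $G$ with $\ord(G)\le n$.
\end{itemize}

\begin{theorem}\label{thm:variants}
Let $\Gamma=\varepsilon^{-c}$.
\begin{itemize}
\item[{\rm(i)}] It is {\rm NP}-hard to distinguish $({\bf Y}')$ from $({\bf N})$ among distributions $F$ whose algebraic degree is exactly $n$.
\item[{\rm(ii)}] It is {\rm NP}-hard to distinguish $({\bf Y}')$ from $({\bf N})$ among finite mixtures $F$ of Erlang distributions with a common rate.
\item[{\rm(iii)}] It is {\rm NP}-hard to distinguish $({\bf Y})$ from the case in which $\sup_t|F(t)-G(t)|>1/n$ for every PH distribution $G$ with $\ord(G)\le\Gamma n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ and $n$ come from the reduction of Theorem \ref{thm:main}. Note that $2^{-n}\le\varepsilon$, because $n\ge R^7$. By \eqref{eq:no}, it suffices for (i) and (ii) to construct a distribution of the required kind within $2^{-n}$ of $F$.

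For (i), recall that the monomials of $g_e$ have weight at most $3$. So $g$ is a sum of real functions with periods $d_S$, $\wt(S)\le3$. The generating function of $Y$ is then a sum of terms $h_S(z)/(1-(\rho z)^{d_S})$, where $h_S$ is a polynomial of degree at most $d_S$. These periods add up to at most $N_0$, and the generating function is bounded at infinity. Hence the algebraic degree $d$ of $F$ is at most $n$, and $-k$ is not a pole of its LST. Compute $d$. If $d<n$, mix $F$ with the Erlang distribution with $n-d$ phases of rate $k$, giving the latter weight $2^{-n}$. The result has algebraic degree $n$.

For (ii), use ${\cal E}_k(\min\{Y,nT\})$. By Lemma \ref{lem:tail} and \eqref{eq:contract}, its distance from $F$ is at most $55e^{-n}\le2^{-n}$.

For (iii), we have $|\Delta(G)-\Delta(F)|\le2L\sup_t|F(t)-G(t)|$. In the unsatisfiable case, \eqref{eq:no} and Lemma \ref{lem:tail} show that the supremum exceeds $\delta/L\ge1/n$.
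\end{proof}

Part (i) asks for an algebraic degree representation, as in \cite{lyz}, but with a tolerance. In part (ii) the LST has a single real pole, and an exact minimal representation can be written down at once. It is the approximate problem alone that is hard there.

Next we consider maximum likelihood, the objective of the EM algorithm of \cite{ano}. For a list of observations $s_1,\ldots,s_m>0$, repetitions allowed, and a PH distribution $G$ with density $f_G$, put
\[
\ell(G)=\frac1m\sum_{i=1}^m\log f_G(s_i).
\]
We use the steepest increase property, conjectured by O'Cinneide \cite{oc99} and proved by Yao \cite{yao}: if $\ord(G)\le n'$, then $f_G(s)/s^{n'-1}$ is nonincreasing on $(0,\infty)$.

\begin{theorem}\label{thm:mle}
Given a list of positive rational observations, an integer $n$ in unary and a rational number $\ell_0$, it is {\rm NP}-hard to distinguish between the following two cases.
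\begin{itemize}
\item[{\rm(i)}] Some PH distribution $G$ of order at most $n$ has $\ell(G)\ge\ell_0$.
\item[{\rm(ii)}] Every PH distribution $G$ of order at most $\varepsilon^{-c}n$ has $\ell(G)\le\ell_0-\varepsilon^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ and $n$ come from the reduction of Theorem \ref{thm:main}, and put $n'=\lfloor\varepsilon^{-c}n\rfloor$. Fix a positive rational $\gamma\le\varepsilon^2/100$. The density $f$ of $F$ is a mixture of Erlang densities of rate $k$ with at least two phases, so $f\le k$ and $|f'|\le k^2$. By Lemma \ref{lem:tail}, the mean of $F$ is at most $55(T+1)$. Hence $F$ has mass at least $1-2\gamma$ on $[\gamma/k,L']$, where $L'=55(T+1)/\gamma$.

Divide this interval into cells of a common length $h$ with right endpoints $t_i$. Choose $1/h$ polynomially bounded, and so large that $n'hk/\gamma\le\gamma$ and $k^2hL'\le\gamma$. Compute nonnegative integers $m_i$ with
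\[
f(t_i)-2h\le m_ih\le f(t_i),
\]
and let the list contain $m_i$ copies of $t_i$. Its length is polynomially bounded.

Put $Z=h^2\sum_im_i$, and let $F^*$ be the distribution with density $f^*=m_ih/Z$ on the $i$th cell. It gives each cell the frequency of its right endpoint in the list. Moreover,
\[
\int|f-Zf^*|\le2\gamma+L'(k^2h+2h)\le5\gamma .
\]
So $|Z-1|\le5\gamma$ and $\dtv(F,F^*)\le5\gamma$. Let $\ell^*=\int f^*\log f^*$, and compute a rational $\ell_0\in[\ell^*-7\gamma,\ell^*-6\gamma]$.

Since $f(t_i)\ge m_ih$, we have $\ell(F)\ge\ell^*+\log Z\ge\ell_0$. So (i) holds if the formula is satisfiable.

Suppose that it is not, and let $\ord(G)\le n'$. The steepest increase property gives $\log f_G(t_i)\le\log f_G(s)+\gamma$ for every $s$ in the $i$th cell. By Pinsker's inequality and \eqref{eq:no},
\[
\ell(G)\le\int f^*\log f_G+\gamma\le\ell^*-2\dtv(F^*,G)^2+\gamma\le\ell_0+8\gamma-2(\varepsilon-5\gamma)^2\le\ell_0-\varepsilon^2 .
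\]
So (ii) holds.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have shown that the minimal PH representation problem is NP-hard at every sufficiently small fixed total variation error $\varepsilon$, even when $\varepsilon^{-c}$ times the minimal number of phases may be used. This holds in continuous and in discrete time, and it extends to maximum likelihood fitting. The construction also shows where the difficulty lies. All poles of $F$ come from cycles of weight at most $3$, which can be written down without solving the instance. The labeling is carried by the cycles of weight $4$, whose additional eigenvalues cancel in the LST. These are the unseen eigenvalues whose identification is posed as the next problem in \cite{lyz}.

The polynomials in our reduction have large degree, so the results do not concern representations with a handful of phases. Three questions remain. We do not know whether, for each fixed $\varepsilon$, some constant factor of additional phases can be achieved in polynomial time. The small representations in our construction contain cycles, so the results do not cover fitting by acyclic representations only. Finally, the positive case of Theorem \ref{thm:variants}(i) allows an error of $2^{-n}$, and we do not know whether the same gap is hard when the order is promised to equal the algebraic degree exactly.

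\appendix

\section{Proof of Lemma \ref{lem:count}}

\begin{proof}
Put $\eta=H^{-6}$ and $u_0=u(\xi(0))$. By ({\bf Q1}) and ({\bf Q2}),
\[
e^{2\pi\imath s}u(\xi(s))=u_0(1+\zeta(s))\quad\mbox{with}\quad|\zeta(s)|\le2\eta .
\]
Using the principal argument, define
\[
\Theta(s)=s-\frac{\arg(1+\zeta(s))}{2\pi},\quad\mbox{so that}\quad u(\xi(s))=u_0\,|1+\zeta(s)|\,e^{-2\pi\imath\Theta(s)} .
\]
Between the jumps of $\xi$, the function $\Theta$ is continuous and constant modulo $1$, and hence it is constant. The map $\zeta\mapsto\arg(1+\zeta)$ has Lipschitz constant $1/(1-2\eta)$ on the disc $|\zeta|\le2\eta$. Since $|u_0|\ge1/2$, it follows that
\begin{align}\label{eq:theta}
|\Theta(s)-s|\le\eta/2,\qquad|\Theta(s)-\Theta(s-)|\le\tfrac12|u(\xi(s))-u(\xi(s-))| .
\end{align}

We claim that if $\xi(s)=\xi(s')$ with $s<s'$, then $j=\Theta(s')-\Theta(s)$ is an integer multiple of $d$. It is an integer because $u$ has the same value at both times, and $|s'-s-j|\le\eta$ by \eqref{eq:theta}. Let $\nu$ resonate at $i$ at level $H^{-4}/2$, and let $z\in\Omega$ be a corresponding exponent. On $[0,H]$ we have $|e^{zs}|\ge1/2$. So ({\bf Q2}), applied at $s$ and at a time when the path is at $i$, gives
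\[
|e^{zs}u_z(\xi(s))|\ge H^{-4}/4-2\eta\ge H^{-4}/5 .
\]
Applying ({\bf Q2}) at $s$ and $s'$ then gives $|e^{z(s'-s)}-1|\le10H^{-2}$. The exponential function has Lipschitz constant $1$ on the closed left half-plane, and
\[
|z(s'-s)-2\pi\imath\nu j|\le2\lambda H/T+2\pi H\eta\le H^{-2} .
\]
Therefore $|e^{2\pi\imath\nu j}-1|\le11H^{-2}<4/H$. As the denominator of $\nu$ is at most $H$, this forces $\nu j\in{\cal Z}$. The claim follows.

Let $d'=\min\{d,H\}$. The interval $[0,H]$ contains at least $H/d'$ non-overlapping intervals of length $d'/2$. By ({\bf Q3}) and \eqref{eq:theta}, on one of them the squares of the jumps of $\Theta$ add up to at most $4\lambda d'/T$. On this interval any two values of $\Theta$ differ by at most $d'/2+\eta<d$. So, by the claim, distinct values of $\Theta$ belong to distinct phases.

Across the same interval, $\Theta$ increases by at least $d'/2-\eta\ge d'/3$. Suppose that its running maximum on the interval increases $r$ times. Each increase is at most the corresponding jump of $\Theta$, so the Cauchy--Schwarz inequality gives
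\[
(d'/3)^2\le r\cdot4\lambda d'/T .
\]
Each increase also produces a new value of $\Theta$, and hence a new phase. Thus $\xi$ visits at least $r\ge Td'/(36\lambda)$ phases.
\end{proof}

\section{Proof of Lemma \ref{lem:quiet}}

\begin{proof}
Let $({\cal F}_s)$ be the filtration of the chain. For $z\in\Omega$, consider the martingale $W_z(s)=\E[e^{z\tau}\mid{\cal F}_s]$. It is bounded by $1$ in modulus, and $W_z(s)=e^{zs}u_z(X(s))$ for $s<\tau$. We refer to the $T/H$ intervals $[jH,(j+1)H]$ as windows. Conditions ({\bf Q1})--({\bf Q3}) are examined only on the event $\tau>T$.

First consider ({\bf Q1}). Let $q(s)$ be the conditional probability, given ${\cal F}_s$, that the event in \eqref{eq:conc} fails. By Doob's inequality, $\sup_sq(s)\le1/7$ except with probability $35\delta$. When $q(s)\le1/7$, the real parts of $W_{2\pi\imath}(s)$ and $W_{2\pi\imath/P}(s)$ are at least $\frac34\cdot\frac67-\frac17=\frac12$. So ({\bf Q1}) holds in every window, except with probability $35\delta$.

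Next consider ({\bf Q2}). For $s\le T$ we have $|e^{zs}|\ge e^{-2\lambda}\ge H^{-3}$. So if ({\bf Q2}) fails in the $j$th window, then some $W_z$ moves by more than $H^{-9}$ from $W_z(jH)$ within that window. For each $z$, orthogonality of increments gives
\[
\sum_j\E|W_z((j+1)H)-W_z(jH)|^2\le1 .
\]
By Doob's inequality, the expected number of windows in which ({\bf Q2}) fails is at most $|\Omega|H^{18}\le H^{20}$. Hence it fails in fewer than half of the windows, except with probability $2H^{21}/T\le\delta$.

Finally consider ({\bf Q3}). Let
\[
J=\sum_{0<s<\tau}|u(X(s))-u(X(s-))|^2 .
\]
This is at most the quadratic variation of $W_{2\pi\imath}$. So from every initial phase, $\E J\le1$ and $\Pr(J>4)\le1/4$. Each summand is at most $4$, so the partial sum is at most $8$ when it first exceeds $4$. Restarting at such times and using the strong Markov property, we get $\Pr(J>8\lambda)\le4^{-\lambda}\le\delta$. When $J\le8\lambda$, condition ({\bf Q3}) fails in fewer than half of the windows.

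Outside events of total probability $37\delta$, some window therefore satisfies all three conditions.
\end{proof}

\section{Proof of Lemma \ref{lem:tail}}

\begin{proof}
We begin with an averaging estimate that is used again below. Let $h$ be a linear combination of functions on the integers that are bounded by $1$ and have periods at most $p^9$. Suppose that the absolute values of the coefficients add up to at most $p$, and let $\bar h$ be the mean of $h$. Then all partial sums of $h-\bar h$ are $O(p^{10})$. Let $\omega(t)\in[0,1]$ be summable with total variation at most $2$. Summation by parts gives
\begin{align}\label{eq:avg}
\sum_{t\ge1}\omega(t)h(t)=\bar h\sum_{t\ge1}\omega(t)+O(p^{10}) .
\end{align}

The function $g$ has this form. Indeed, the absolute values of the coefficients of each $g_e$ add up to at most $6R$, and there are $M$ edges. The mean of $g$ is $M\mu/P\ge R/10$. Since $T=p^{207}$,
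\begin{align}\label{eq:norm}
\sum_{t\ge1}\rho^tg(t)=\frac{M\mu}P\,T+O(p^{10})\ge\frac{RT}{11} .
\end{align}
As $g\le5R$, it follows that $\Pr(Y>t)\le55\rho^t\le55e^{-t/T}$. In particular, $\Pr(Y>L)\le55\delta^2\le\delta/2$.

Let $\tau$ be the sum of $kY$ exponential variables that defines $F$. Given $Y=t\le L$, the Chernoff bound for the gamma distribution gives
\[
\Pr\big(|\tau-t|>1/10\mid Y=t\big)\le2e^{-k/(800t)}\le2e^{-2\lambda}\le\delta/2 .
\]
So $\Pr(\tau\notin I_Y)\le\delta$, which implies $\Delta(F)\le2\delta$.
\end{proof}

\section{Proof of Lemma \ref{lem:test}}

\begin{proof}
Fix an edge $e$ that is not supported. Let ${\cal A}$ consist of $y_0$, all $y_v$ with $v\in V_e$, and all $x_v$ with $v\in V_e$ marked. For a variable $\chi\in{\cal A}$, put $\epsilon_\chi=-1$ if $\chi=y_v$ with $v$ unmarked, and $\epsilon_\chi=1$ otherwise. Define
\[
\phi_e=\sum_{\substack{S'\subseteq{\cal A},\ \wt(S')\le4\\ |S'|\ {\rm even}}}\ \prod_{\chi\in S'}\epsilon_\chi\chi\ +\sum_{\substack{v\in V_e\\ v\ {\rm unmarked}}}x_v(y_0+y_v),
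\]
where the empty set contributes $1$. Let $\phi(t)=\phi_e(\psi(t))$ if $t\equiv e\pmod P$ for an edge $e$ that is not supported, and let $\phi(t)=0$ otherwise.

The monomials of $\phi_e$ are distinct, have coefficients $\pm1$ and have weight at most $4$. They involve only $4R+1$ variables, so there are at most $B$ of them. This proves the assertion about the periods, and (i).

For (ii), note that averaging over shifts by multiples of $d_S$ fixes the residue modulo $P$ and deletes every monomial that contains a variable outside $S$. Suppose first that $S$ contains no $x_v$ with $v\in V_e$ unmarked. Since $\wt(S)\le4$, what remains of $\phi_e$ is
\[
\frac12\prod_{\chi\in S\cap{\cal A}}(1+\epsilon_\chi\chi)+\frac12\prod_{\chi\in S\cap{\cal A}}(1-\epsilon_\chi\chi)\ge0 .
\]
Suppose next that $S$ contains such an $x_v$. As $S$ is admissible, its weight is at most $3$, so it contains at most one other variable, and this has weight $1$. What remains of $\phi_e$ is then $1$, $1+x_vy_0$ or $1+x_vy_v$. Each of these is nonnegative.

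For (iii), let $\langle\phi_e,h\rangle$ denote the sum of the products of corresponding coefficients of $\phi_e$ and a multilinear polynomial $h$. For every $v\in V_e$, marked or not, the monomials $y_0x_v$ and $x_vy_v$ have coefficient $1$ in $\phi_e$. So $\langle\phi_e,b_v\rangle=0$. For $v=(e^-,l)$ and $v'=(e^+,\pi_e(l))$,
\[
\langle\phi_e,a_{v,v'}\rangle=\tfrac14(1+\epsilon_{y_v})(1+\epsilon_{y_{v'}})=0,
\]
because $v$ and $v'$ are not both marked. Hence $\langle\phi_e,g_e\rangle=-1$.

Distinct monomials in the coordinates of $\psi(t)$ are orthogonal. Each nonconstant monomial of $g_e$ has degree $2$, so its second moment lies in $[1-2/p,1]$. Thus the mean of $\phi_e(\psi(t))g_e(\psi(t))$ is at most $-1+12R/p\le-1/2$. At least $M/2$ edges are not supported, so the mean of $\phi g$ is at most $-M/(4P)$.

The function $\phi g$ is a linear combination of functions bounded by $1$ with periods at most $P(2p)^7\le p^9$. The absolute values of the coefficients add up to at most $6MRB\le p$. So \eqref{eq:avg} applies with $\omega(t)=\rho^tw(t)$. Since $0\le\sum_{t\ge1}(e^{-t/T}-\rho^t)\le1$, comparison with an integral gives
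\[
\sum_{t\ge1}\rho^tw(t)=\int_0^\infty e^{-s/T}w(s)\,{\sf d}s+O(1)=\frac T{2\lambda+1}+O(1) .
\]
Dividing by \eqref{eq:norm}, and using $1/20\le M/P\le1/10$ and $T=p^{207}$, we obtain
\[
\E[w(Y)\phi(Y)]\le-\frac1{5\mu(2\lambda+1)}\le-\frac1{40R\lambda} . \qedhere
\]
\end{proof}

\end{document}
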